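# Measuring Non-Terminating Initial Values for Gaussian Linear Loop Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically non-terminating ($ANT$) values of a linear loop are the inputs whose orbit satisfies the guard from some point on. They over-approximate the inputs on which the loop runs forever. We ask how much of the $ANT$ set really is non-terminating. We answer this for homogeneous loops with $n\to\infty$ variables and $m=o(n)$ guard inequalities, whose coefficients and inputs are independent standard Gaussians. The probability of an infinite run is $\exp(-(\kappa+o(1))\,m^{2/3}n^{1/3})$, and the same formula holds conditionally on the input being $ANT$. The constant $\kappa\in(0,\infty)$ does not depend on $m$ and is the value of an explicit control problem. We also determine the logarithmic asymptotics of the tail of the running time on the scale $(n/m)^{1/3}$, where it passes from geometric decay to a plateau.

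## 1 Introduction

Consider the loop $\textsf{while}\ (Fx>0)\ \{x:=Ax\}$. Whether it terminates on every input is decidable over the reals [17], the rationals [2] and the integers [9]. The set $NT$ of inputs on which it runs forever is harder to handle, since membership in $NT$ is the Positivity Problem for linear recurrences [13].

Rebiha, Moura and Matringe [14] therefore introduced the larger set $ANT$ of inputs $x$ such that $FA^kx>0$ for all large $k$. The two sets are empty at the same time, and the complement of $ANT$ is a precondition for termination. Those authors call the approximation precise, in the sense that each $ANT$ value leads to an $NT$ value, and they test their method on randomly generated loops.

This suggests a quantitative question: *for a random loop, what fraction of $ANT$ lies in $NT$?* Up to a null set, $ANT$ is determined by the dominant eigenvalue and its eigenvectors. The set $NT$ depends on the whole transient, so eigenvalue statistics do not answer the question.

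The closest work we know is by Dessertaine and Bouchaud [5]. They study how long a coordinate of $A^kx$ keeps its sign, which is the case of one guard. For symmetric Gaussian $A$ they conjecture, with numerical support, that it does so forever with a probability that is a power of $n$. For $A$ with independent entries they report numerically that the probability of surviving $k$ steps decays like $2^{-k}$. We know of no earlier estimate for the probability of surviving forever in that case.

Our contributions are listed below. They assume that $A$, $F$ and $x$ have independent standard Gaussian entries, that $n\to\infty$, and that the number of guards satisfies $1\le m=o(n)$.

**Running time analysis**

- The loop performs at least $\lfloor t(n/m)^{1/3}\rfloor$ iterations with probability $\exp(-(\kappa(t)+o(1))m^{2/3}n^{1/3})$, for each fixed $t>0$. The rate $\kappa(t)$ is given by a variational formula (Theorem 3.1).
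- For small $t$ we have $\kappa(t)=t\log2-t^4/(6\pi^2)+O(t^7)$. As $t\to\infty$, the rate tends to a finite positive limit $\kappa$ (Proposition 3.1).

**Input data analysis**

- The input is in $NT$ with probability $\exp(-(\kappa+o(1))m^{2/3}n^{1/3})$ (Theorem 3.1).
- The same formula holds given that the input is in $ANT$ (Theorem 6.1).

**Example 1.1** *(Motivating Example).* Take one guard, and condition on $ANT$ having positive measure. Then $ANT$ is a half-space up to a null set, so its complement certifies termination for half of the inputs. The expected Gaussian measure of the inputs that do not terminate is only $e^{-(\kappa+o(1))n^{1/3}}$.

The exponent can be guessed as follows. An eigenvalue of $A/\sqrt n$ at $1+\epsilon$ costs about $e^{-n\epsilon^2}$. Its effect is felt after about $1/\epsilon$ steps, and surviving until then costs about $2^{-1/\epsilon}$. The two costs balance at $\epsilon=n^{-1/3}$. The proofs do not use this heuristic. ∎

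Section 2 fixes the model. Section 3 defines $\kappa$ and states the main theorem, whose two halves are established in Sections 4 and 5. Section 6 treats the $ANT$ set, Section 7 discusses related work, and Section 8 concludes. All proofs are in the Appendix.

## 2 Linear Loop Programs and Gaussian Measures

Coordinates are numbered from $0$, and vector inequalities are coordinatewise. We write $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|$ is the operator norm for matrices and the $L^2$ norm for functions.

**Definition 2.1.** For $A\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{m\times n}$, the *running time* of the loop on $x$ is
$$T=\inf\{k\ge0: FA^kx\not>0\}.$$
We say $x\in NT$ if $T=\infty$, and $x\in ANT$ if $FA^kx>0$ for all large $k$.

From now on the entries of $A$, $F$ and $x$ are independent $N(0,1)$ variables, and $m=m(n)=o(n)$. We put
$$L=(n/m)^{1/3}\to\infty,\qquad v=mL=n/L^2=m^{2/3}n^{1/3}.$$
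Note that $n\ge L^3$.

We use the standard Hessenberg form of a Gaussian matrix; see, for instance, [3, 11]. Let $H$ be the $n\times n$ matrix with the following independent entries:

- $H_{ij}\sim N(0,1/n)$ for $i\le j$;
- $H_{j+1,j}=b_j>0$, where $nb_j^2\sim\chi^2_{n-1-j}$;
- $H_{ij}=0$ for $i>j+1$.

Write $\Xi$ for the part of $H$ on and above the diagonal. For a fixed matrix $X$, a standard Gaussian row vector $f$, and $K\le\infty$, let
$$\gamma_K(X)=\mathbb P(fX^ke_0>0\text{ for all }0\le k<K).$$

**Lemma 2.1.** *For $K\le\infty$ we have $\mathbb P(T\ge K)=\mathbb E[\gamma_K(H)^m]$.*

Let $\Phi$ be the normal distribution function and $\omega=\Phi'/\Phi$. Let $\mu_y$ be the law $N(y,1)$ conditioned to be positive. Its mean $a(y)=y+\omega(y)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

**Definition 2.2.** Set
$$J(a(y))=-\log\Phi(y)-\tfrac12\omega(y)^2,$$
and $J=+\infty$ on $(-\infty,0]$. For $h\ge0$, set $J_*(h)=\inf_a\,(J(a)+ha)$.

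We write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 2.2.**

1. *We have $J(a(y))=D(\mu_y\|N(a(y),1))$. If $Z\sim\mu_y$, then $\mathbb Ee^{s(Z-a(y))}\le e^{s^2/2}$ for all real $s$.*
2. *On $(0,\infty)$, $J$ is positive, decreasing and convex. Moreover $J'(a(y))=-\omega(y)$, $J(0+)=\infty$, and $J(a)=O(1/a)$ as $a\to\infty$.*
3. *The function $J_*$ is continuous and concave. If $Z$ is Gaussian with variance $1$ and any mean, then $\mathbb E[\mathbf 1_{Z>0}e^{-hZ}]\le e^{-J_*(h)}$.*

We recall four known facts.

**(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s>0$ with probability at most $e^{-s^2/2}$. A $K\times K$ standard Gaussian matrix has expected norm at most $2\sqrt K$.

**(F2)** [18] Let $X_i$ be fixed $n\times n$ matrices and $\xi_i$ independent $N(0,1)$ variables. Then
$$\mathbb P\Big(\Big\|\sum\xi_iX_i\Big\|\ge s\Big)\le2ne^{-s^2/2\sigma^2},\qquad \sigma^2=\max\Big(\Big\|\sum X_iX_i^\top\Big\|,\Big\|\sum X_i^\top X_i\Big\|\Big).$$

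**(F3)** For probability measures $\mathbb P,\mathbb Q$ and an event $E$,
$$\mathbb Q(E)\log(1/\mathbb P(E))\le D(\mathbb Q\|\mathbb P)+\log2.$$

**(F4)** (Fenchel–Rockafellar duality [6, Ch. III].) Let $\Psi$ be a proper convex function on a Hilbert space, with conjugate $\Psi^*$, and let $W$ be a bounded operator. Then
$$\sup_h\big[-\Psi(h)-\tfrac12\|Wh\|^2\big]=\inf_\varphi\big[\Psi^*(-W^*\varphi)+\tfrac12\|\varphi\|^2\big].$$

## 3 The Cost of Non-Termination

Near its top left corner, $H$ is close to the shift $S:e_j\mapsto e_{j+1}$. The first guard values are therefore close to the independent variables $f_0,f_1,\dots$. Long runs come from biasing $H_{ij}$ by $L^{-2}g(i/L,j/L)$ and $f_j$ by $\varphi(j/L)$. We now describe the limiting effect of such a bias.

On $L^2[0,t]$, let $S_a$ be the shift $(S_az)(s)=z(s-a)\mathbf 1_{s\ge a}$. For a bounded operator $g$ on this space, put
$$W_g=I+\sum_{q\ge1}\int_{a_1,\dots,a_q\ge0}S_{a_1}g\,S_{a_2}g\cdots S_{a_q}g\,S^*_{a_1+\dots+a_q}\,da.\tag{1}$$
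If $g$ has operator norm at most $R$, the $q$-th term has norm at most $(Rt)^q/q!$.

Let $\Delta_t=\{(r,s):0\le r\le s\le t\}$. A kernel $g\in L^2(\Delta_t)$ acts by $(gz)(r)=\int_r^tg(r,s)z(s)\,ds$. For such kernels, the restriction of $W_g^*\varphi$ to $[0,t']$ depends only on the restrictions of $g$ to $\Delta_{t'}$ and of $\varphi$ to $[0,t']$. The following definition is therefore consistent.

**Definition 3.1.** A *control* is a pair $(g,\varphi)\in L^2(\Delta_\infty)\times L^2(\mathbb R_+)$. Its *output* is the function $u$ on $\mathbb R_+$ that equals $W_g^*\varphi$ on every $[0,t]$. For $0<t\le\infty$, put
$$\mathcal C_t(g,\varphi)=\tfrac12\|g\|^2+\tfrac12\|\varphi\|^2+\int_0^tJ(u(\tau))\,d\tau,\qquad\kappa(t)=\inf_{g,\varphi}\mathcal C_t(g,\varphi),\qquad\kappa=\kappa(\infty).$$

The output can also be read from a transport equation. Let $\psi(\tau)\in L^2(\mathbb R_+)$ be the mild solution of $\partial_\tau\psi=\partial_s\psi+g^*\psi$ with $\psi(0)=\varphi$. Comparing its Duhamel series with the adjoint of (1) gives
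$$u(\tau)=\varphi(\tau)+\int_0^\tau(g^*\psi(a))(\tau-a)\,da.\tag{2}$$

**Definition 3.2.** A control is *regular* if there are $t_0,\delta>0$ such that:

- $g$ is continuous and positive on $\Delta_{t_0}$, and zero elsewhere;
- $\varphi$ is nonnegative, Lipschitz, and zero on $[t_0,\infty)$;
- $u(\tau)\ge\delta e^{\delta\tau}$ for almost all $\tau\geq 0$.

**Example 3.1** *(Running example).* For $\alpha>0$ let $\ell=3\pi/(4\alpha)$. Take $g_\alpha=2\alpha^2$ on $\Delta_\ell$ and $\varphi_\alpha(s)=e^{\alpha s}(\cos\alpha s+\sin\alpha s)$ on $[0,\ell]$, both extended by zero.

Then $\varphi_\alpha'+g_\alpha^*\varphi_\alpha=2\alpha\varphi_\alpha$, so $\psi(\tau)=e^{2\alpha\tau}\varphi_\alpha$. By (2), $u(\tau)=e^{2\alpha\tau}$. This control is regular, and $\|g_\alpha\|^2=9\pi^2\alpha^2/8$ tends to $0$ with $\alpha$. ∎

**Proposition 3.1.**

1. *For every $t\le\infty$, $\kappa(t)$ is the infimum of $\mathcal C_t$ over regular controls.*
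2. *The function $\kappa(t)$ is nondecreasing and tends to $\kappa<\infty$ as $t\to\infty$.*
3. *As $t\to0$, $\kappa(t)=t\log2-t^4/(6\pi^2)+O(t^7)$. In particular $\kappa>0$.*

We can now state the main theorem.

**Theorem 3.1.** *Let $A$, $F$ and $x$ have independent standard Gaussian entries, with $1\le m=o(n)$. As $n\to\infty$, for each fixed $t>0$,*
$$\mathbb P\big(T\ge\lfloor t(n/m)^{1/3}\rfloor\big)=\exp\big(-(\kappa(t)+o(1))\,m^{2/3}n^{1/3}\big),$$
*and*
$$\mathbb P(x\in NT)=\exp\big(-(\kappa+o(1))\,m^{2/3}n^{1/3}\big).$$

The next lemma links matrices to controls. Fix $t<\infty$ and let $K=\lfloor tL\rfloor$. Identify $z\in\mathbb R^K$ with the step function equal to $z_j$ on the cell $[j/L,(j+1)/L)$, so that $\|z\|^2=|z|^2/L$. A $K\times K$ matrix acts on these step functions, and as zero on their orthogonal complement in $L^2[0,t]$.

**Lemma 3.1.** *Let $N_n$ be $K\times K$ matrices such that the operators $g_n=LN_n$ are uniformly bounded and converge to $g$ in the weak operator topology. Let $W_n$ be the matrix with columns $(S+N_n)^ke_0$, $0\le k<K$. If step functions $h_n$ converge to $h$ in $L^2[0,t]$, then $W_nh_n\to W_gh$ in $L^2[0,t]$.*

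Weak convergence is needed here. For fixed $m$, the rescaled noise in $H$ has operator norm of order one.

## 4 Bounding the Probability of Long Runs

The following inequality is a form of the upper bound in Botev's minimax tilting method [1].

**Lemma 4.1.** *Let $W$ be a $K\times K$ upper triangular matrix with positive diagonal entries $w_k$. For a standard Gaussian row vector $f$ and any $h\ge0$,*
$$\mathbb P(fW>0)\le\exp\Big(\tfrac12|Wh|^2-\sum_kJ_*(w_kh_k)\Big).$$

We apply it on small weak neighborhoods of each operator $g$, and then use compactness.

**Proposition 4.1.** *For $0<t<\infty$, we have $\limsup v^{-1}\log\mathbb P(T\ge\lfloor tL\rfloor)\le-\kappa(t)$.*

## 5 Generating Non-Terminating Programs

For the lower bound we must control infinitely many guard values. Fix a regular control $(g,\varphi)$ with output $u$. The constants $c,C>0$, and those implicit in $\asymp$, may depend on the control but not on $n$ or on the time $k$. Throughout, $n$ is large and $\lfloor\infty\rfloor=\infty$.

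### 5.1 The noiseless program

Let $K_0=\lfloor t_0L\rfloor$. Define two $n\times n$ matrices and a row vector as follows, with all other entries zero:

- $N_{ij}=L^{-2}g(i/L,j/L)$ for $i\le j<K_0$;
- $B_{j+1,j}=\bar b_j$, where $\bar b_j=1$ for $j<K_0$ and $\bar b_j=\sqrt{1-(j+1)/n}$ otherwise;
- $\bar f_j=\varphi(j/L)$ for $j<K_0$.

Put $M=B+N$ and $\bar u_k=\bar fM^ke_0$. Let $\lambda$ be the Perron root of the top left $K_0\times K_0$ block $M_0$ of $M$.

Let $\rho=\sqrt\lambda$ and $\Omega=\mathrm{diag}(\rho^j)$. For columns, rows and matrices we use the weighted norms
$$|z|_\rho=|\Omega z|,\qquad|f|_*=|f\Omega^{-1}|,\qquad\|X\|_\rho=\|\Omega X\Omega^{-1}\|.$$
These weights damp the entries of $\Xi$ that lie more than about $L$ places above the diagonal.

**Lemma 5.1.**

1. *We have $\log\lambda\asymp1/L$, and $\bar u_k\asymp\lambda^k$ for all $k\ge0$. Also $\bar u_{\lfloor\tau L\rfloor}\to u(\tau)$ locally uniformly.*
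2. *There is a rank one projection $\Pi$ with $\|\Pi\|_\rho\le C$ such that, for all $k\ge0$,*
$$\|\lambda^{-k}M^k-\Pi\|_\rho\le Ce^{-ck/L},\qquad|(M^k-B^k)e_0|_\rho\le CL^{-1/2}\lambda^k.$$

### 5.2 Handling the noise

Let $p$ be the least odd integer above $L\log^2L$.

**Definition 5.1.** A real $n\times n$ matrix $X$ is *good* if $\|X-B\|_\rho\le L^{-0.99}$ and
$$\|X^k-M^k\|_\rho\le L^{-0.32}\lambda^k\quad\text{for }0\le k\le4p.$$

**Lemma 5.2.** *The matrix $H+N$ is good with probability tending to $1$. Consequently,*
$$\mathbb P(H\text{ is good})\ge\exp\big(-v(\tfrac12\|g\|^2+o(1))\big).$$

**Lemma 5.3.** *A good matrix $X$ has a unique eigenvalue of maximal modulus, which is simple and positive. For each $0<t\le\infty$, uniformly over good $X$,*
$$\gamma_{\lfloor tL\rfloor}(X)\ge\exp\Big(-L\Big(\tfrac12\|\varphi\|^2+\int_0^tJ(u)+o(1)\Big)\Big).$$

**Proposition 5.1.** *For $0<t\le\infty$, we have $\liminf v^{-1}\log\mathbb P(T\ge\lfloor tL\rfloor)\ge-\kappa(t)$.*

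## 6 The ANT Set

Let $q_n$ be the probability that $A$ has a positive eigenvalue of maximal modulus.

**Proposition 6.1.** *Almost surely, $ANT$ is either a null set or a half-space up to a null set. We have $\mathbb P(x\in ANT)=2^{-m}q_n$ and $\log q_n=o(n^{1/3})$.*

Rider and Sinclair [15] proved that $q_n\to0$. We only need the weak lower bound just stated, which comes from the running example. We can now answer the question of the introduction.

**Theorem 6.1.** *Under the assumptions of Theorem 3.1,*
$$\mathbb P(x\in NT\mid x\in ANT)=\exp\big(-(\kappa+o(1))\,m^{2/3}n^{1/3}\big).$$
*This probability equals the expected ratio of the Gaussian measures of $NT$ and $ANT$, given that $ANT$ is not a null set.*

## 7 Discussion

*Termination analysis.* The works [2, 9, 17] decide whether $NT$ is empty. Neumann and Tembo [12] treat loops given by real data, and show that the instances whose answer is not robust form a null set. For Gaussian loops, emptiness of $NT$ is governed by the positive eigenvalues and their eigenvectors; see [10] for the probability of having no real eigenvalue. These results do not measure $NT$. Theorem 6.1 is consistent with the equivalence of the two emptiness tests in [14]. It shows that, for Gaussian loops, the two sets nevertheless have very different sizes.

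*Persistence.* For $m=1$, rotation invariance shows that the persistence probability of [5] at time $k$ is $2\,\mathbb P(T>k)$. Theorem 3.1 recovers the rate $\log2$ observed there as $t\to0$. It also gives the first correction to that rate, the time scale $n^{1/3}$ on which the rate fails, and the height of the final plateau. Persistence for products of independent matrices [7] is a different problem, because a loop reuses one matrix.

*Random matrices.* Large deviations of extremal eigenvalues are studied in [8, 19]. The event $x\in NT$ also involves the eigenvectors and the transient, and Definition 3.1 optimizes over all of these together.

*Methods.* Besides Lemma 4.1, we borrow from [1] the use of products of truncated Gaussians for lower bounds. Weak compactness and change of measure are standard in large deviations [4]. Lemma 5.1 uses Perron–Frobenius theory and Doeblin's argument [16]. The new elements are the scaling limit (1) for this problem and the passage from finite to infinite runs with no loss in the rate.

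*Limitations.* We have no closed form for $\kappa$. The probabilities are averaged over programs, so the $NT$ set of a typical program may be much smaller. We do not treat affine loops, non-Gaussian coefficients, or the triangulable loops sampled in [14].

## 8 Conclusion

For Gaussian homogeneous loops with $m=o(n)$ guards, we determined the logarithmic asymptotics of the probability of non-termination, both unconditionally and inside the $ANT$ set. One control problem gives the rate for every such $m$. The same problem gives the tail of the running time on the scale $(n/m)^{1/3}$, and the whole exponential cost of an infinite run is paid on that scale.

## References

1. Z. I. Botev. The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Stat. Soc. B* 79 (2017). arXiv:1603.04166.
2. M. Braverman. Termination of integer linear programs. CAV 2006.
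3. T. Chen, A. Greenbaum, T. Trogdon. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042.
4. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
5. T. Dessertaine, J.-P. Bouchaud. Will random cone-wise linear systems be stable? arXiv:2201.01324.
6. I. Ekeland, R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.
7. I. Grama, É. Le Page, M. Peigné. Conditioned limit theorems for products of random matrices. arXiv:1411.0423.
8. Y. Han. Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.
9. M. Hosseini, J. Ouaknine, J. Worrell. Termination of linear loops over the integers. ICALP 2019.
10. E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe, O. Zaboronski. What is the probability that a large random matrix has no real eigenvalues? arXiv:1503.07926.
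11. M. Krishnapur, B. Virág. The Ginibre ensemble and Gaussian analytic functions. arXiv:1112.2457.
12. E. Neumann, M. Tembo. Termination of real linear loops. arXiv:2605.00947.
13. J. Ouaknine, J. Worrell. On linear recurrence sequences and loop termination. *ACM SIGLOG News* 2 (2015).
14. R. Rebiha, A. V. Moura, N. Matringe. Generating asymptotically non-terminating initial values for linear programs. arXiv preprint, July 2014.
15. B. Rider, C. D. Sinclair. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24 (2014). arXiv:1209.6085.
16. E. Seneta. *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.
17. A. Tiwari. Termination of linear programs. CAV 2004.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
19. Y. Xu, Q. Zeng. Large deviations for the extremal eigenvalues of Ginibre ensembles. arXiv:2512.12711.

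## A Appendix

### A.1 Proofs of Section 2

**Proof [Lemma 2.1].** The running time is unchanged by orthogonal changes of basis and by positive rescaling of $A$ and $x$. We may therefore take $x=e_0$.

For $j=0,1,\dots$ in turn, apply an orthogonal map of the coordinates $>j$ that sends the part of column $j$ below the diagonal to a positive multiple of $e_{j+1}$. This map depends only on column $j$, and conjugation by it leaves the earlier columns unchanged. The later columns and $F$ remain independent standard Gaussians.

After division by $\sqrt n$ we obtain $H$, independent of $F$. Given $H$, the $m$ rows of $F$ are independent. ∎

**Proof [Lemma 2.2].** (1) The log-density of $\mu_y$ with respect to $N(a,1)$ is $-\log\Phi(y)-\frac12(z-y)^2+\frac12(z-a)^2$. For $a=a(y)$, its mean is $J(a)$.

The laws $\mu_y$ form an exponential family with variance $a'(y)$. Since $\omega'=-\omega a$, we have $a'=1-\omega a\in(0,1)$. The log-moment generating function thus has second derivative at most $1$.

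(2) Positivity follows from (1). Differentiating in $y$ gives $J'(a)a'=-\omega-\omega\omega'=-\omega a'$. So $J'=-\omega$, which is negative and increasing. We can rewrite
$$J=\log(\sqrt{2\pi}\,\omega)-\omega a+a^2/2,$$
which tends to infinity as $y\to-\infty$. As $y\to\infty$, use $J(a(y))\le-\log\Phi(y)$ and $a(y)\sim y$.

(3) As an infimum of affine functions, $J_*$ is concave and upper semicontinuous. It is nonnegative with $J_*(0)=0$, hence continuous. The inequality is trivial for $h=0$. For $h=\omega(y)$, convexity of $J$ and of $-\log\Phi$ gives
$$J_*(h)=J(a(y))+ha(y)=\min_{y'}\big[-\log\Phi(y')+hy'+h^2/2\big].$$
If $Z$ has mean $y'+h$, then $\mathbb E[\mathbf 1_{Z>0}e^{-hZ}]=e^{-hy'-h^2/2}\Phi(y')$. ∎

### A.2 Proofs of Section 3

**Proof [Proposition 3.1].** (1) and (2). The function $\kappa(t)$ is nondecreasing because $J\ge0$. Example 3.1 and Lemma 2.2(2) give $\kappa<\infty$.

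Shifts preserve positivity. By (1), replacing a control by $(|g|,|\varphi|)$ does not decrease its output, and so does not increase its cost. Among nonnegative controls the output is monotone in $g$ and $\varphi$. As an element of $L^2[0,t]$, it depends continuously on the control.

Fix $\epsilon\in(0,1)$. Choose $\alpha$ and then $\delta>0$ so that $\|g_\alpha\|\le\epsilon$ and $\|\delta\varphi_\alpha\|\le\epsilon$. For $t<\infty$, take a nonnegative control supported in $\Delta_t$ and $[0,t]$, with output $u$ and $\mathcal C_t(g,\varphi)\le\kappa(t)+\epsilon$.

Approximate $(g+g_\alpha,\varphi+\delta\varphi_\alpha)$ in $L^2$ by controls $(g_j,\varphi_j)\ge(g_\alpha,\delta\varphi_\alpha)$ that satisfy the first two conditions of Definition 3.2 with $t_0=\max(t,\ell)$. Their outputs satisfy $u_j\ge\delta e^{2\alpha\tau}$, so these controls are regular. The $u_j$ converge in $L^2[0,t]$ to a function that is at least $u$. Since $J$ is decreasing and Lipschitz on $[\delta,\infty)$,
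$$\limsup_j\mathcal C_t(g_j,\varphi_j)\le\kappa(t)+C\epsilon,$$
where $C$ depends only on $\kappa$. This proves (1) for finite $t$.

For the same controls,
$$\mathcal C_\infty-\mathcal C_t\le\int_t^\infty J(\delta e^{2\alpha\tau})\,d\tau.$$
This is below $\epsilon$ for large $t$, because $\alpha$ and $\delta$ were chosen before $t$. Hence the infimum of $\mathcal C_\infty$ over regular controls is at most $\sup_{t<\infty}\kappa(t)\le\kappa$. This proves (2), and (1) for $t=\infty$.

(3) Let $c_0=\sqrt{2/\pi}=a(0)=\omega(0)$. Then
$$J(c_0)=\log2-c_0^2/2,\qquad J'(c_0)=-c_0,\qquad J_*(c_0)=\log2+c_0^2/2.$$
The control $(0,c_0\mathbf 1_{[0,t]})$ costs $t\log2$. For small $t$ we may therefore assume $\|g\|\le1$.

Let $\chi(r,s)=t-s$ on $\Delta_t$, so that $\|\chi\|^2=t^4/12$. From (1),
$$\langle\mathbf 1,(W_g-I)\mathbf 1\rangle=\langle g,\chi\rangle+O(t^3\|g\|^2).$$
Both $\|(W_g-I)\mathbf 1\|^2$ and $\|(W_g^*-I)\mathbf 1\|^2$ are $O(t^3\|g\|^2)$.

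Use $J(u)\ge J_*(c_0)-c_0u$ and minimize over $\varphi$. This gives
$$\mathcal C_t\ge\tfrac12\|g\|^2+tJ_*(c_0)-\tfrac12c_0^2\|W_g\mathbf 1\|^2\ge t\log2+(\tfrac12-Ct^3)\|g\|^2-c_0^2\langle g,\chi\rangle.$$
Minimizing over $g$ gives the lower bound, since $\frac12c_0^4\|\chi\|^2=t^4/(6\pi^2)$.

For the upper bound, take $g=c_0^2\chi$ and $\varphi=c_0\mathbf 1_{[0,t]}$. Then $u\ge c_0$ on $[0,t]$, and $J''=\omega a/(1-\omega a)$ is bounded on $[c_0,\infty)$. Taylor's formula gives
$$\int_0^tJ(u)=tJ(c_0)-c_0^2\langle g,\chi\rangle+O(t^7),$$
which yields the matching cost. ∎

**Proof [Lemma 3.1].** Let $R$ bound the operator norms of the $g_n$. Put
$$y_j=\sum_{j\le k<K}(h_n)_k(S+N_n)^{k-j}e_0.$$
Then $y_0=W_nh_n$ and $y_j=(h_n)_je_0+(S+N_n)y_{j+1}$. Unrolling this gives $y=z^{(n)}+\mathcal T_ny$, where
$$z^{(n)}_j=(S^\top)^jh_n,\qquad(\mathcal T_ny)_j=L^{-1}\sum_{j<i<K}S^{i-j-1}g_ny_i.$$
Thus $W_nh_n=\sum_q(\mathcal T_n^qz^{(n)})_0$. Likewise, (1) says that $W_gh=\sum_q(\mathcal T^qz)(0)$, where
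$$z(a)=S_a^*h,\qquad(\mathcal Tz)(a)=\int_a^tS_{b-a}\,g\,z(b)\,db.$$
For the supremum norm over $j$ or $a$, both $\mathcal T_n^q$ and $\mathcal T^q$ have norm at most $(Rt)^q/q!$. So it suffices to prove convergence term by term.

For a continuous map $z:[0,t]\to L^2[0,t]$, write $z^{(n)}\Rightarrow z$ if $\max_j\|z^{(n)}_j-z(j/L)\|\to0$. This holds for the initial terms above. We show that it always implies $\mathcal T_nz^{(n)}\Rightarrow\mathcal Tz$.

Approximate $z$ uniformly by piecewise constant maps. It then suffices to show, for each fixed $\zeta\in L^2[0,t]$, that
$$L^{-1}\sum_{i_1\le i<i_2}S^ig_n\zeta-\int_{i_1/L}^{i_2/L}S_b\,g\zeta\,db\longrightarrow0$$
in $L^2[0,t]$, uniformly in $0\le i_1\le i_2\le K$.

Extend functions by zero to the negative axis. At a point $s<K/L$, the second term is the integral of $g\zeta$ over $[s-i_2/L,\,s-i_1/L]$. The first is the integral of $g_n\zeta$ over a translate of that interval by at most $1/L$.

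Since $g_n\zeta\to g\zeta$ weakly, their primitives converge pointwise. The primitives are uniformly $\frac12$-Hölder, so they converge uniformly. The difference therefore tends to zero uniformly on $[0,K/L)$. It is bounded on the remaining interval, whose length is at most $1/L$. ∎

**Proof [Theorem 3.1].** For finite $t$, combine Propositions 4.1 and 5.1, proved below. For $t=\infty$, Proposition 5.1 gives the lower bound. The upper bound follows from $\mathbb P(T=\infty)\le\mathbb P(T\ge\lfloor tL\rfloor)$, Proposition 4.1 and Proposition 3.1(2). ∎

### A.3 Proofs of Section 4

**Proof [Lemma 4.1].** Write $U=fW$. Tilting the law of $f$ by $e^{fWh}$ gives
$$\mathbb P(U>0)=e^{|Wh|^2/2}\,\mathbb E'\prod_k\mathbf 1_{U_k>0}\,e^{-h_kU_k}.$$
Under $\mathbb E'$, the $f_k$ are independent Gaussians of variance $1$. Given $f_0,\dots,f_{k-1}$, the earlier factors are fixed and $U_k/w_k$ is Gaussian with variance $1$. Integrate out $f_{K-1},\dots,f_0$ in this order, using Lemma 2.2(3). ∎

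**Proof [Proposition 4.1].** Let $K=\lfloor tL\rfloor$. Write the top left $K\times K$ block of $H$ as $S+N_n$, and define $g_n$ and $W_n$ as in Lemma 3.1. The matrix $W_n$ is upper triangular with diagonal $w_k=b_0\cdots b_{k-1}$. Since $H$ is Hessenberg, $\gamma_K(H)=\mathbb P(fW_n>0\mid H)$.

*Step 1: tightness.* Let $\Xi_K$ be the top left block of $\Xi$, and let $Y=(\sum_{j<K}(b_j-1)^2)^{1/2}$. Both $\|\Xi_K\|$ and $Y$ are $n^{-1/2}$-Lipschitz functions of standard Gaussians.

By Jensen's inequality and (F1), $\mathbb E\|\Xi_K\|\le2\sqrt{K/n}$. For $j<K$ and large $n$, we have $\mathbb E(b_j-1)^2\le\mathbb E(b_j^2-1)^2\le3/n$. Both means are thus at most $2\sqrt t/L$.

Let $\mathcal G$ be the event that $\|\Xi_K\|$ and $Y$ are both at most $R/(2L)$. For $R\ge8\sqrt t$, (F1) gives $\mathbb P(\mathcal G^c)\le2e^{-R^2v/32}$. Fix such an $R$ with $R^2/32>\kappa(t)$.

On $\mathcal G$, the operator $g_n$ lies in the ball $\mathcal B$ of operators of norm at most $R$. This ball is compact and metrizable in the weak operator topology. Also, on $\mathcal G$,
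$$\sum_{j<K}|b_j-1|\le R\sqrt K/L\to0.\tag{3}$$
In particular $w_k\to1$ uniformly.

*Step 2: duality.* Consider test kernels $\theta(r,s)=\sum_i\theta_i(r)\tilde\theta_i(s)$, where the sum is finite and the factors are bounded. For $g\in\mathcal B$, put $\langle\theta,g\rangle=\sum_i\langle\theta_i,g\tilde\theta_i\rangle$. For bounded $h\ge0$, define
$$I_\theta(g)=\langle\theta,g\rangle-\tfrac12\|\theta\mathbf 1_{\Delta_t}\|^2,\qquad\Lambda_h(g)=\int_0^tJ_*(h)-\tfrac12\|W_gh\|^2.$$
We claim that
$$\sup_\theta I_\theta(g)+\sup_h\Lambda_h(g)\ge\kappa(t).\tag{4}$$

Since $\Lambda_0=0$, we may assume that the first supremum is finite. Scaling $\theta$ then shows that $|\langle\theta,g\rangle|\le C\|\theta\mathbf 1_{\Delta_t}\|$. By the Riesz representation theorem, $g$ has a kernel in $L^2(\Delta_t)$, and the first supremum is $\frac12\|g\|^2$.

Apply (F4) with $\Psi(h)=-\int J_*(h)$ for bounded $h\ge0$, and $\Psi=+\infty$ elsewhere. To bound $\Psi^*(-u)$, take $h=\min(-J'(u),j)$ where $u>0$, and $h=j$ elsewhere. Then
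$$J_*(h)-hu=\max_{0\le s\le j}(J_*(s)-su),$$
which is nonnegative and increases to $J(u)$ as $j\to\infty$. Hence $\Psi^*(-u)\ge\int_0^t J(u)$, and
$$\sup_h\Lambda_h(g)\ge\inf_\varphi\Big[\tfrac12\|\varphi\|^2+\int_0^tJ(W_g^*\varphi)\Big].$$
This proves (4).

*Step 3: local bounds.* Fix $\epsilon>0$ and $g\in\mathcal B$. Choose $\theta$ and $h$ with $I_\theta(g)+\Lambda_h(g)>\kappa(t)-\epsilon$.

There is a neighborhood $O$ of $g$ such that, for large $n$,
$$\gamma_K(H)\le e^{-L(\Lambda_h(g)-\epsilon)}\quad\text{on }\mathcal G\cap\{g_n\in O\}.$$
Otherwise the bound would fail along a sequence of matrices in $\mathcal G$ with $g_n\to g$ weakly. Apply Lemma 4.1 to the vector of cell averages of $h$. By Lemma 3.1, (3) and the continuity of $J_*$, its exponent divided by $L$ tends to $-\Lambda_h(g)$. This is a contradiction.

Shrink $O$ so that $\langle\theta,\cdot\rangle>\langle\theta,g\rangle-\epsilon$ on it. With $\theta_{ij}$ the cell averages of $\theta$,
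$$\langle\theta,g_n\rangle=\sum_{i,j}\theta_{ij}(N_n)_{ij}.$$
By (3), the subdiagonal contributes $o(1)$ on $\mathcal G$. The rest is a centered Gaussian of variance at most $(\|\theta\mathbf 1_{\Delta_t}\|^2+o(1))/v$. Chernoff's bound with parameter $v$ gives
$$\mathbb P(\mathcal G,\ g_n\in O)\le e^{-v(I_\theta(g)-\epsilon-o(1))}.$$

Since $mL=v$, this event contributes at most $e^{-v(\kappa(t)-3\epsilon-o(1))}$ to $\mathbb E[\gamma_K(H)^m]$. Finitely many such neighborhoods cover $\mathcal B$. Add $\mathbb P(\mathcal G^c)$, apply Lemma 2.1, and let $\epsilon\to0$. ∎

### A.4 Proofs of Section 5

**Proof [Lemma 5.1].** *Step 1: counting paths.* The entry $M_0^k(i,j)$ is the total weight of the paths of length $k$ from $j$ to $i$ in $\{0,\dots,K_0-1\}$. A move is either a step to the right, of weight $1$, or a jump to a position no larger than the current one, of weight $\asymp L^{-2}$. The column sums of $M_0^k$ are at most $(1+C/L)^k$.

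With $k_0=3K_0$, we claim that
$$M_0^{k_0}(i,j)\asymp(i+1)(K_0-j)/L^3.\tag{5}$$

A path of length $k_0$ has at least two jumps. There are at most $K_0-j$ choices for the time of the first jump, and at most $i+1$ for the time of the last. For each choice, the total weight is an entry of $NM_0^kN$ with $k\le k_0$, where $N$ is restricted to the block. Such entries are $O(L^{-3})$. This gives the upper bound.

For the lower bound, use paths with five jumps $j_s\to i_s$ satisfying $i_s\le K_0/2\le j_s$. There are at least $c(K_0-j)(i+1)$ choices of $j_1\ge j$ and $i_5\le i$. Given these, the only remaining constraint is
$$\sum_{s=1}^4(j_{s+1}-i_s)=3K_0-5-(j_1-j)-(i-i_5).$$
The right side lies in $[K_0-5,3K_0]$. Each of the eight variables on the left ranges over about $K_0/2$ consecutive integers, and the sum ranges over $[0,4K_0]$ up to $O(1)$. So there are at least $cK_0^7$ solutions. Each has weight $\asymp L^{-10}$, which proves (5).

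*Step 2: the spectral gap.* Let $\mathsf r$ and $\mathsf l$ be the right and left Perron vectors of $M_0$, with $\mathsf l\mathsf r=1$. Inserting (5) into the eigenvector equations for $M_0^{k_0}$ gives
$$\lambda^{k_0}\asymp1,\qquad\mathsf r_i\mathsf l_j\asymp(i+1)(K_0-j)/L^3.$$
The stochastic matrix $P(i,j)=M_0(i,j)\mathsf r_j/(\lambda\mathsf r_i)$ has stationary law $\pi_j=\mathsf l_j\mathsf r_j$, and $P^{k_0}(i,j)\asymp\pi_j$.

By Doeblin's argument, $P^{k_0}$ contracts total variation by a fixed factor. Write $P^k=P^{k-k_0}P^{k_0}$ and use the two bounds on $P^{k_0}$ once more. For $k\ge k_0$ we obtain
$$M_0^k(i,j)\asymp\lambda^k\mathsf r_i\mathsf l_j,\qquad|\lambda^{-k}M_0^k(i,j)-\mathsf r_i\mathsf l_j|\le CL^{-1}e^{-ck/L}.\tag{6}$$

*Step 3: proof of (1).* Since $M$ is block lower triangular, $\bar u_k=\bar fM_0^ke_0$. For each horizon $t\ge t_0$, Lemma 3.1 gives $\langle\bar f,W_nh_n\rangle\to\langle\varphi,W_gh\rangle$. Thus $\bar u_{\lfloor\tau L\rfloor}\to u$ weakly in $L^2[0,t]$.

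The entries of $\bar f(M_0-I)$ are $O(1/L)$. Hence $|\bar u_{k+1}-\bar u_k|\le C_t/L$ for $k\le tL$. By the Arzelà–Ascoli theorem, $u$ has a continuous version and the convergence is locally uniform.

This gives $\bar u_k\asymp1\asymp\lambda^k$ for $k\le k_0$. For larger $k$, (6) gives $\bar u_k\asymp\lambda^k$, since $\varphi\ge0$ is not identically zero. As $u$ is unbounded, there is a fixed $\tau$ with $\lambda^{\lfloor\tau L\rfloor}\ge2$ for large $n$. Together with $\lambda^{k_0}\le C$, this gives $\log\lambda\asymp1/L$.

*Step 4: proof of (2).* Let $\beta_i=\bar b_0\cdots\bar b_{i-1}\le1$. For $i\ge K_0$, put $d=i-K_0+1$. Extend the Perron vectors by $\mathsf r_i=\beta_i\lambda^{-d}\mathsf r_{K_0-1}$ and $\mathsf l_i=0$. Then $\Pi=\mathsf r\mathsf l$ is a rank one projection with entries at most $CL^{-1}\lambda^{-i}$.

For $j<K_0\le i$, we have $M^k(i,j)=\beta_iM_0^{k-d}(K_0-1,j)$ if $k\ge d$, and $M^k(i,j)=0$ otherwise. The same identity relates $B$ to the $K_0\times K_0$ shift $S$. For $k\le k_0$, the entries of $M_0^k-S^k$ are $O(1/L)$, by decomposing paths at their last jump.

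Combine these facts with (6). For $\sigma=\lambda e^{-c/L}$, with $c$ so small that $\sigma\ge\lambda^{3/4}$, we get
$$|(M^k-B^k-\lambda^k\Pi)(i,j)|\le CL^{-1}\sigma^{k-i}\qquad(j<K_0,\ k\ge0).$$
When $k<d$, this uses $\lambda^{k-d}\le\sigma^{k-d}$. The columns $j\ge K_0$ of this matrix vanish.

Now $\sum_i(\rho/\sigma)^{2i}\le CL$. Bounding operator norms by Hilbert–Schmidt norms gives $\|\Pi\|_\rho\le C$ and $\|M^k-B^k-\lambda^k\Pi\|_\rho\le C\sigma^k$. Since $\|B^k\|_\rho\le\rho^k\le\sigma^k$, the first estimate follows. The entrywise bounds in column $0$ give the second. ∎

**Proof [Lemma 5.2].** Write $X=H+N=M+\Xi+\Upsilon$, where $\Upsilon$ is subdiagonal with entries $b_j-\bar b_j$. Since $n\ge L^3$, we have $\sqrt{\log n/n}\le L^{-3/2+o(1)}$.

We have $|\mathbb Eb_j-\bar b_j|\le Cn^{-1/2}$. By (F1) and a union bound, $\|\Upsilon\|_\rho\le L^{-3/2+o(1)}$ with probability tending to $1$.

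Let $q=\lceil L^{2/3}\rceil$, so that $\rho^q\le2$. For $1\le k\le q$, put
$$Z_k=\sum_{a+b=k-1}B^a\,\Xi\,B^b.$$
Then $\Omega Z_k\Omega^{-1}=\sum_{i\le j}\xi_{ij}s_{ij}X_{ij}$, where the $\xi_{ij}$ are independent $N(0,1)$ variables and $s_{ij}=\rho^{i-j}/\sqrt n$. The nonzero entries of $X_{ij}$ have modulus at most $2$ and lie at the positions $(i+a,j-b)$ with $a+b=k-1$.

These positions are in distinct rows and columns. So $X_{ij}X_{ij}^\top$ is diagonal, has entries at most $4$, and is supported on the indices $i,\dots,i+k-1$. Likewise, $X_{ij}^\top X_{ij}$ is diagonal and supported on $j-k+1,\dots,j$.

The row and column sums of $(s_{ij}^2)_{i\le j}$ are at most $CL/n$. The variance parameter in (F2) is therefore at most $CkL/n$. With probability tending to $1$,
$$\|Z_k\|_\rho\le\sqrt k\,L^{-1+o(1)}\qquad(1\le k\le q).$$
Since $Z_1=\Xi$ and $\|N\|_\rho\le C/L$, this gives $\|X-B\|_\rho\le L^{-1+o(1)}$.

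For $k\le q$, expand $X^k$ and $M^k$ around $B^k$. The first order terms differ by $Z_k+O(q\|\Upsilon\|_\rho)$. The higher order terms have total norm $O((qL^{-1+o(1)})^2)$. Hence
$$\|X^k-M^k\|_\rho\le\epsilon_0=L^{-2/3+o(1)}\qquad(k\le q).$$

For $k\le4p$, split $X^k$ into $s\le L^{1/3+o(1)}$ powers with exponents at most $q$. Write each as the corresponding power of $M$ plus an error, and expand. By Lemma 5.1, $\|M^j\|_\rho\le C\lambda^j$ for all $j$. After merging adjacent powers of $M$, a term with $i$ errors has norm at most $C^{i+1}\epsilon_0^i\lambda^k$. Thus
$$\|X^k-M^k\|_\rho\le C\lambda^k\big((1+C\epsilon_0)^s-1\big)\le L^{-1/3+o(1)}\lambda^k,$$
and $X$ is good.

Finally, the law of $H+N$ has relative entropy
$$\frac n2\sum_{i,j}N_{ij}^2=v\big(\tfrac12\|g\|^2+o(1)\big)$$
with respect to the law of $H$. Apply (F3). ∎

**Proof [Lemma 5.3].** All estimates are uniform over good $X$. Note that $M$ is good, and that $\|X^k\|_\rho\le C\lambda^k$ for $k\le4p$.

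*Step 1: the mean guard.* We show that
$$|\bar fX^ke_0-\bar u_k|\le CL^{-0.02}\lambda^k\qquad(k\le3p).\tag{7}$$
Since $|\bar f|_*$ has order $\sqrt L$, Definition 5.1 does not give this directly. We first average over a short time window.

Let $w=\lceil L^{0.4}\rceil$ and $z=w^{-1}\sum_{j<w}e_j$, so that $|z|_\rho\le CL^{-0.2}$. As $\varphi$ is Lipschitz, $|\bar f(B-I)|_*\le CL^{-1/2}$. Hence $|\bar f(X-I)|_*\le CL^{-0.49}$. For $j<w$, telescoping gives
$$|\bar fX^{k+j}e_0-\bar fX^ke_0|\le CL^{-0.09}\lambda^k,\qquad|X^je_0-e_j|_\rho\le CL^{-0.59}.$$
Averaging over $j$ yields
$$\bar fX^ke_0=\bar fX^kz+O(L^{-0.09}\lambda^k).$$
The same holds for $M$. Finally, $|\bar f(X^k-M^k)z|\le CL^{0.5-0.32-0.2}\lambda^k$, which proves (7).

*Step 2: changing the law of the guard.* Let $K=\lfloor tL\rfloor$ and fix $\eta\in(0,1)$. Let $\mathbb Q$ be the law of $f=(1+\eta)\bar f+\zeta$, where the $\zeta_j$ are independent and distributed as follows:

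- for $j<K$, $\zeta_j+\bar u_j$ has the law $\mu_y$ with $a(y)=\bar u_j$;
- for $j\ge K$, $\zeta_j\sim N(0,1)$.

By Lemma 2.2(1), each $\zeta_j$ is centered and sub-Gaussian with parameter $1$. By the same lemma, the relative entropy of $\mathbb Q$ with respect to the standard Gaussian law is
$$\tfrac12(1+\eta)^2|\bar f|^2+\sum_{j<\min(K,n)}J(\bar u_j)=L\Big(\tfrac12(1+\eta)^2\|\varphi\|^2+\int_0^tJ(u)+o(1)\Big).\tag{8}$$
The last equality follows from Lemma 5.1(1) and dominated convergence, since $\bar u_j\ge ce^{cj/L}$.

*Step 3: times below $3p$.* For $k<\min(K,3p)$, write
$$fX^ke_0=(1+\eta)\bar fX^ke_0+\beta_k\zeta_k+\zeta(X^k-B^k)e_0,$$
where $\beta_k=\bar b_0\cdots\bar b_{k-1}\in[0,1]$. The middle term is at least $-\bar u_k$.

The vector $(X^k-B^k)e_0$ has Euclidean norm at most $2L^{-0.32}\lambda^k$. So the last term has modulus at most $L^{-0.1}\lambda^k$ for all these $k$, except with $\mathbb Q$-probability at most $6p\exp(-L^{0.44}/8)=o(1)$. By (7), with $\mathbb Q$-probability $1-o(1)$,
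$$fX^ke_0\ge\eta\bar u_k-o(\lambda^k)\ge c\eta\lambda^k\qquad(k<\min(K,3p)).\tag{9}$$
If $t$ is finite, this covers every $k<K$.

*Step 4: all later times.* Put $G=\lambda^{-p}X^p$ and $\epsilon=L^{-0.3}$. By Lemma 5.1(2) and Definition 5.1, $\|G-\Pi\|_\rho\le\epsilon$.

The resolvent of $\Pi$ at $s\in\mathbb C$ is $\Pi/(s-1)+(I-\Pi)/s$. For a large constant $C_1$, its norm is at most $1/(2\epsilon)$ outside the open discs of radius $C_1\epsilon$ around $0$ and $1$. On that region, every matrix on the segment from $\Pi$ to $G$ has resolvent of norm at most $1/\epsilon$.

Hence $G$ has exactly one eigenvalue $\nu$ in the disc around $1$, counted with multiplicity, and all others lie in the disc around $0$. Since $G$ is real, so is $\nu$. It follows that $X$ has a unique eigenvalue of maximal modulus, which is simple and real. It is positive because $p$ is odd.

Let $\Pi'$ be the spectral projection of $G$ at $\nu$. Cauchy's formula on the circle $|s|=C_1\epsilon$ gives
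$$\|G^j-\nu^j\Pi'\|_\rho\le C_1(C_1\epsilon)^j.$$
Since $\mathbb E_{\mathbb Q}|f|_*^2\le CL$, we have $|f|_*\le L^{0.55}$ with $\mathbb Q$-probability $1-o(1)$.

Write $k=jp+i$ with $j\ge2$ and $0\le i<p$. Put $z_i=\lambda^{-i}X^ie_0$, so that $|z_i|_\rho\le C$. Because $L^{0.55}\epsilon^2\to0$,
$$\lambda^{-k}fX^ke_0=fG^jz_i=\nu^j\big(f\Pi'z_i+o(1)\big),$$
uniformly in $j\ge2$ and $i<p$. When $t=\infty$, the case $j=2$ and (9) give $f\Pi'z_i\ge c\eta/2$ for every $i<p$. Hence $fX^ke_0>0$ for all $k\ge0$.

For every $t\le\infty$, the event defining $\gamma_K(X)$ therefore has $\mathbb Q$-probability $1-o(1)$. Apply (F3) and (8), and then let $\eta\to0$. ∎

**Proof [Proposition 5.1].** For every regular control, Lemmas 2.1, 5.2 and 5.3 give
$$\mathbb P(T\ge\lfloor tL\rfloor)\ge\mathbb P(H\text{ is good})\inf_{X\text{ good}}\gamma_{\lfloor tL\rfloor}(X)^m\ge e^{-v(\mathcal C_t(g,\varphi)+o(1))}.$$
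Proposition 3.1(1) concludes the proof. ∎

### A.5 Proofs of Section 6

**Proof [Proposition 6.1].** Almost surely, the eigenvalues of $A$ are simple and nonzero, and only conjugate eigenvalues share a modulus. Let $\lambda$ be an eigenvalue of maximal modulus, with right and left eigenvectors $\mathsf r$ and $\mathsf l$ such that $\mathsf l\mathsf r=1$. Almost surely, no entry of $F\mathsf r$ vanishes. Discard the null set of inputs with $\mathsf lx=0$.

Suppose that $\lambda$ is negative or non-real. Up to $o(1)$, each coordinate of $|\lambda|^{-k}FA^kx$ is a bounded sequence with Cesàro mean zero and positive mean square. Its lower limit is therefore negative, and $x\notin ANT$.

Suppose that $\lambda>0$. Then $\lambda^{-k}FA^kx\to(\mathsf lx)F\mathsf r$. So $x\in ANT$ exactly when every entry of $F\mathsf r$ has the sign of $\mathsf lx$. This condition defines a half-space or the empty set. Given $A$ and $x$, it has probability $2^{-m}$.

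Finally, $H$ and $A/\sqrt n$ have the same eigenvalue law. Apply Lemmas 5.2 and 5.3 with $m=1$ to the control of Example 3.1. This gives
$$\liminf n^{-1/3}\log q_n\ge-\tfrac12\|g_\alpha\|^2=-9\pi^2\alpha^2/16.$$
Let $\alpha\to0$. ∎

**Proof [Theorem 6.1].** Since $m=v/L$ and $n^{1/3}\le v$, Proposition 6.1 gives $\log\mathbb P(x\in ANT)=o(v)$. The formula follows from Theorem 3.1 and the inclusion $NT\subseteq ANT$. The last assertion holds because the Gaussian measure of $ANT$ is almost surely $0$ or $1/2$. ∎
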